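# An Arctangent Law for the Delay-Power Tradeoff of Heavily Loaded Energy Harvesting Links with Bursty Data and Energy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A transmitter that harvests energy can reduce its draw on a reliable energy source (RES) by making packets wait for the next harvest. Liu, Dai and Chen optimized this tradeoff for a link that carries one packet per slot, provided that data or energy arrives in single units. We consider independent Bernoulli batches of $k_1\ge2$ packets and $k_2\ge2$ energy units, a large battery of capacity $B$, and a data rate $1-\varepsilon$. Suppose that the data and harvesting rates are both within $O(1/B)$ of one. We prove that saving RES power $\varepsilon s$, relative to never waiting, costs a minimum extra delay of order $Bs^{1+\alpha}$ for small $s\ge B^{-2}$, where
$$\alpha=\frac1\pi\arctan\sqrt{\frac{k_1-1}{k_2-1}}.$$
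The exponent thus depends on the relative burstiness of the two streams, and it equals $5/4$ for equal batches. When both rates are within $o(1/B)$ of one, we also determine the limit of the whole rescaled optimal curve. Its two coordinates are the real and imaginary parts of one explicit integral. The lower bounds hold for all causal policies.

## I. Introduction

Harvested energy is free, but it seldom arrives when the data does. A battery absorbs part of the mismatch. The remainder must be covered either by an RES or by delaying packets, so a designer needs to know how much delay a given saving of reliable energy costs.

Liu, Dai and Chen [1] formulated this problem for a slotted link on which data and energy arrive in Bernoulli batches of sizes $k_1$ and $k_2$. They derived threshold policies, with a closed-form solution for $k_1=k_2=1$ and an algorithm when exactly one batch size exceeds one. For $k_1,k_2>1$ they suggested extending the algorithm, but did not analyze the tradeoff. In the balanced case with $k_1=k_2=1$ and a large battery, their formulas give a square law: a moderate threshold $m$ saves power in proportion to $m$ and adds delay in proportion to $m^2$.

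Related work mostly concerns links with adjustable rate. Delay minimization under a grid power constraint was treated as a Markov decision problem in [2]. The grid power and delay of a Lyapunov-type controller were bounded in [3], and diffusion limits were used in [4] to trade battery outage against buffer overflow. For fading links without harvesting, the two ends of the delay-power curve were analyzed in [5] and [6]. We know of no formula or sharp scaling law for the optimal curve of [1] when both streams are bursty.

In this paper, we ask what that curve looks like when the link is nearly always busy. Waiting for energy then uses up an idle slot, and idle slots are scarce. Every stable policy has the same fraction of them, so the scheduler decides only where they fall. Since both streams are bursty, the data queue and the battery can be well stocked at the same time, and the problem remains two-dimensional in heavy traffic.

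We obtain two results for a large battery. When both arrival rates are within $o(1/B)$ of one, Theorem 7 gives the limiting optimal curve in closed form. When they are within $O(1/B)$ of one, Theorem 11 determines the cost of every sufficiently small saving up to constant factors. The square law is replaced by the exponent $1+\alpha\in(1,3/2)$. Here $\pi\alpha$ is the angle at which an idle slot moves the state, once the two queues are scaled to have equal variance.

Several of our tools are classical. The delay identity is a form of the Fuhrmann–Cooper decomposition [7]. Harrison, Landau and Shepp [8] and Trefethen and Williams [9] used conformal maps to solve planar reflection problems with prescribed reflection directions; see also [10]. Angle-dependent exponents in a wedge go back to Varadhan and Williams [11], and related Lyapunov functions were applied to random walks in [12]. In our problem the scheduler chooses the reflection direction, and the main task is to optimize over all such choices.

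Section II gives the model. Section III expresses delay and power as averages over idle slots. Section IV derives the limiting curve, Section V proves the arctangent law, and Section VI concludes. The longer proofs are collected in the Appendix.

## II. System Model

### A. System Description

We use the queue recursions of [1] with an unlimited data buffer. In slot $t$, the numbers of arriving packets and energy units are $a_1[t]$ and $a_2[t]$. All these variables are independent, and $a_i[t]$ equals $k_i$ with probability $\eta_i$ and zero otherwise. One packet needs one energy unit. The data queue and the battery start empty and evolve as
$$q[t]=q[t-1]+a_1[t]-v_1[t],\qquad b[t]=\min\{b[t-1]+a_2[t]-v_2[t],\,B\}.$$
Both must stay nonnegative. The action $(v_1,v_2)$ is $(1,1)$ for a transmission on harvested energy, $(1,0)$ for a transmission on RES energy, and $(0,0)$ for an idle slot. We call the second action a *purchase*.

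Let $U=v_1-v_2$ and $I=1-v_1$ indicate purchases and idle slots. Let $L$ be the energy lost to overflow in the slot.

### B. Scheduling Policies

A policy may use the whole past, the current arrivals and private randomness. It is *harvest-first* if it takes action $(1,1)$ whenever that action is feasible. This priority is imposed in [1], and it costs nothing.

**Lemma 1.** *For every policy there is a harvest-first policy whose queue length and cumulative number of purchases are never larger.*

*Proof:* See Appendix A. ∎

We therefore consider only harvest-first policies. A decision arises only when a packet is present and no harvested energy is available. The link then purchases or *waits*. The *threshold-$m$ policy* waits if and only if $q[t-1]+a_1[t]\le m$.

### C. Average Delay and Power Consumption

Put $\lambda=k_1\eta_1=1-\varepsilon$, with $\varepsilon>0$. The average delay and RES power are
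$$\bar D=\limsup_{T\to\infty}\frac1{\lambda T}\sum_{t\le T}Eq[t],\qquad \bar P=\limsup_{T\to\infty}\frac1T\sum_{t\le T}EU[t].$$
Let $D^*(p)$ be the infimum of $\bar D$ subject to $\bar P\le p$. The delay and power of the threshold-$m$ policy are denoted by $D_m$ and $\tilde p_m$.

Throughout, $k_1,k_2\ge2$ are fixed, and
$$\vartheta=\arctan\sqrt{\frac{k_1-1}{k_2-1}},\qquad \alpha=\frac\vartheta\pi,\qquad \delta=B\max\{\varepsilon,\,|1-k_2\eta_2|\}.$$
We assume that $\delta\le K$ for a fixed $K$, and that $B$ is sufficiently large in terms of $k_1,k_2,K$. Positive constants $c,C$ may change from line to line. They depend only on $k_1,k_2,K$ and on any test function or path that has been fixed. We write $f\asymp g$ for $cg\le f\le Cg$.

## III. Two-Dimensional Steady-State Modeling

### A. Delay and Power as Averages over Idle Slots

Take a policy with $\bar D<\infty$, and average the joint law of state, arrivals and action over the first $T$ slots. These averages are tight. We call any subsequential limit a *steady-state slot*.

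In a steady-state slot, the arrivals are independent of the initial state $(q,b)$, and the final state $(q',b')$ has the same law as $(q,b)$. Moreover,
$$Eq\le\lambda\bar D,\qquad EU\le\bar P,\qquad EI=\varepsilon,\tag{1}$$
where the last identity follows from $Eq'=Eq$. We write $\hat E$ for expectation conditioned on $I=1$.

Under the threshold-$m$ policy, the state is a Markov chain. Its queue exceeds that of the threshold-$0$ policy by at most $m$, and so has geometric tails uniformly in time. Hence the averages converge to a stationary law, and equality holds throughout (1).

**Lemma 2.** *We have $D_0=(k_1-1)/(2\varepsilon)$. Every steady-state slot satisfies*
$$Eq=\lambda D_0+\hat Eq',\qquad \Pr\{q=j\}\le2\varepsilon\quad(j\ge0).\tag{2}$$

*Proof:* See Appendix B. ∎

To express the power, we need three quantities that do not depend on the policy.

- Let $p_\infty$ be the RES power of a harvest-first link that transmits in every slot, and put $p_*=p_\infty-\varepsilon$.
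- Let $\psi(j)$ be the probability that a random walk with steps $a_2-1$, started at $j$, exceeds $B$ before it hits $0$.
- For $j\ge1$, run two threshold-$0$ links from $(j,0)$ and $(j-1,0)$ on the same arrivals. Let $\chi(j)$ be the probability that their purchases never differ, and put $\chi(0)=0$.

Thus $\chi(j)$ is the probability that one wait avoids a purchase rather than postponing it.

**Lemma 3.** *Every steady-state slot satisfies*
$$EU=p_*+\varepsilon\hat E\psi(b+a_2)=\tilde p_0-\varepsilon\hat E\chi(q').\tag{3}$$
*For $0\le j\le B$, we have $\psi(j)\ge cj/B$ and $|\psi(j)-j/B|\le C(\delta+1/B)$.*

*Proof:* See Appendix C. ∎

*Remark:* Finite delay requires $\bar P\ge p_*$, and the power $\tilde p_0$ already gives the smallest delay $D_0$. The whole tradeoff therefore lies in the interval $[p_*,\tilde p_0]$, whose length is at most $\varepsilon$.

### B. A Reflected Walk in a Half-Strip

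We represent the state by
$$z=x+iy=\frac{q\cot\vartheta+ib}{B}\ \in\ \mathcal S=\{x\ge0,\ 0\le y\le1\}.$$
With $d=\cot\vartheta+i=e^{i\vartheta}/\sin\vartheta$, one slot takes the form
$$z'=z+\Delta+\frac{dI+iU-iL}{B},\qquad \Delta=\frac{(a_1-1)\cot\vartheta+i(a_2-1)}{B}.$$
We call $\Delta$ the *free step* and the remaining terms *pushes*. Purchases and waits end on the bottom side of $\mathcal S$, all other idle slots end on the left side, and overflows end on the top.

The free step has mean $O(\delta B^{-2})$. Its second-moment matrix is $(k_2-1)B^{-2}$ times the identity, up to $O(B^{-3})$. Put $\partial_d=\cot\vartheta\,\partial_x+\partial_y$. Taylor's formula gives
$$E[f(z+\Delta)-f(z)\mid z]=\frac{k_2-1}{2B^2}\nabla^2f(z)+O\Big(\frac{\delta f_1}{B^2}+\frac{f_2+f_3}{B^3}\Big),\tag{4}$$
$$f(z')-f(z+\Delta)=\frac{I\,\partial_df(z')+(U-L)\,\partial_yf(z')}{B}+O\Big(\frac{(I+U+L)f_2}{B^2}\Big).\tag{5}$$
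Here $f_l$ bounds the derivatives of order $l$ within distance $C/B$ of $z$.

**Lemma 4.** *Every steady-state slot satisfies*
$$Ee^{-x}\le C\varepsilon B,\qquad E[(U+L)e^{-x'}]\le C\varepsilon,\qquad EU\le C/B.\tag{6}$$
*Let $G$ be continuous on $\mathcal S$, analytic in its interior, and $O(e^{-\pi x})$. If $B\to\infty$ and $\delta\to0$, then, uniformly over steady-state slots,*
$$E\big[I\operatorname{Re}(d\,G(z'))-(U-L)\operatorname{Im}G(z')\big]=o(\varepsilon).\tag{7}$$

*Proof:* See Appendix D. ∎

## IV. The Optimal Delay-Power Curve

In this section, $B\to\infty$ and $\delta\to0$. In an idle slot, $y'=\min\{b+a_2,B\}/B$. Lemmas 2 and 3 therefore give
$$\frac{Eq-\lambda D_0}{B\tan\vartheta}=\hat Ex',\qquad \frac{EU-p_*}{\varepsilon}=\hat Ey'+o(1).\tag{8}$$
So excess delay and excess power are the two coordinates of the mean position at which the link idles.

### A. Structure of the Optimal Solution

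The map $w=\cosh\pi z$ sends $\mathcal S$ onto the closed upper half-plane. The top, left and bottom sides go to $(-\infty,-1]$, $[-1,1]$ and $[1,\infty)$, respectively. Write the inverse map as $Z(w)=X(w)+iY(w)$.

Fix a scaled threshold $\mu\ge0$, and put $M=\cosh\pi\mu$. With principal branches, define
$$\Phi(w)=(w+1)^{-\frac12-\alpha}(w-M)^{-\frac12+\alpha},\qquad \sigma(dt)=\frac{\cos\vartheta}{\pi}|\Phi(t)|\,dt\quad(-1<t<M).$$
Then $\sigma$ is the law of $-1+(M+1)\Xi$, where $\Xi$ has the generalized arcsine distribution $\mathrm{Beta}(\frac12-\alpha,\frac12+\alpha)$.

For a real linear combination $\ell$ of $X$ and $Y$, and for real $u>-1$, let
$$N_\ell(u)=\int\frac{\ell(u)-\ell(t)}{u-t}\,\sigma(dt),\qquad W_\ell(u)=\frac{N_\ell(u)}{|\Phi(u)|}\quad(u\ne M).$$
The next lemma prices every departure from the threshold rule. Note that $w'=\cosh\pi z'$ is real whenever $I+U=1$.

**Lemma 5.** *We have $W_\ell(u)\to0$ as $u\to M$. Uniformly over steady-state slots,*
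$$\hat E\ell(w')-\int\ell\,d\sigma=\frac1\varepsilon E\Big[\big(I\,1_{\{w'>M\}}-U\sin\vartheta\,1_{\{w'<M\}}\big)W_\ell(w')\Big]+o(1).\tag{9}$$

*Proof:* See Appendix E. ∎

The two terms on the right correspond to waiting above the threshold and purchasing below it. The following lemma allows us to make both nonnegative.

**Lemma 6.** *If $\mu>0$, then on $[1,\infty)$ we have $N_X>0>N_Y$, and $N_X/|N_Y|$ is increasing.*

*Proof:* The signs hold because $X$ is nondecreasing and $Y$ is nonincreasing on $[-1,\infty)$, and neither is constant on $[-1,M]$.

Fix $u>1$. The function
$$w\longmapsto\frac{Z(u)-Z(w)}{u-w}\,\Phi(w)$$
is analytic in the upper half-plane and is $O(|w|^{-2}\log|w|)$ at infinity. It is continuous up to the real axis, apart from integrable power singularities at $-1$ and $M$. Its integral over the real axis is therefore zero.

On $(M,\infty)$ the function is real. On $(-\infty,-1)$ we have $Y=1$ and $\Phi=-|\Phi|$. On $(-1,M)$ we have
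$$\Phi=-ie^{i\vartheta}|\Phi|,\tag{10}$$
so this interval contributes $\pi(\tan\vartheta-i)(N_X(u)+iN_Y(u))$. Taking imaginary parts gives
$$N_X(u)+|N_Y(u)|\tan\vartheta=\frac1\pi\int_{-\infty}^{-1}\frac{|\Phi(t)|}{u-t}\,dt.$$
Since $Y$ vanishes on $[1,\infty)$, it follows that
$$\frac{N_X(u)}{|N_Y(u)|}+\tan\vartheta=\frac{\frac1\pi\int_{-\infty}^{-1}\frac{u+1}{u-t}\,|\Phi(t)|\,dt}{\int_{-1}^{1}\frac{u+1}{u-t}\,Y(t)\,\sigma(dt)}.$$
The factor $(u+1)/(u-t)$ increases with $u$ when $t<-1$ and decreases when $t>-1$. Hence the ratio increases. The point $u=1$ is included by the continuity of $N_\ell$ on $(-1,M)$, shown in Appendix E. ∎

### B. The Optimal Solution

Define $\mathcal D(\mu)+i\mathcal P(\mu)=\int Z\,d\sigma$. By the half-angle formula,
$$\boxed{\ \mathcal D(\mu)+i\,\mathcal P(\mu)=\frac2\pi\,E\operatorname{arccosh}\Big(\sqrt\Xi\,\cosh\frac{\pi\mu}2\Big)\ }\tag{11}$$
where $\operatorname{arccosh}u=i\arccos u$ for $0\le u\le1$. Both functions are continuous. The function $\mathcal D$ increases strictly from $0$ to $\infty$, and $\mathcal P$ decreases strictly to $0$.

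**Theorem 7.** *Fix $k_1,k_2\ge2$, and let $B\to\infty$ with $\delta\to0$.*

*(a) For fixed $\mu\ge0$, the threshold $m=\lfloor\mu B\tan\vartheta\rfloor$ gives*
$$\frac{D_m-D_0}{B\tan\vartheta}\to\mathcal D(\mu),\qquad\frac{\tilde p_m-p_*}{\varepsilon}\to\mathcal P(\mu).$$

*(b) For fixed $\mu>0$, the optimum over all causal policies satisfies*
$$\frac{D^*\big(p_*+\varepsilon\mathcal P(\mu)\big)-D_0}{B\tan\vartheta}\to\mathcal D(\mu).$$

*Proof:* (a) Under this policy, idle slots have $w'\le M$ and purchases have $w'\ge M-O(1/B)$. Since $W_\ell(u)\to0$ as $u\to M$, the second bound in (6) shows that the right side of (9) is $o(1)$. Take $\ell=X$ and $\ell=Y$, and apply (8).

(b) Choose $\nu=N_X(M)/|N_Y(M)|>0$ and $\ell=X+\nu Y$. By Lemma 6, $W_\ell\le0$ on $[1,M)$ and $W_\ell\ge0$ on $(M,\infty)$. Purchases have $w'\ge1$, so (9) yields, uniformly over policies,
$$\hat Ex'+\nu\hat Ey'\ge\mathcal D(\mu)+\nu\mathcal P(\mu)-o(1).$$
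By (1) and (8), the power constraint forces $\hat Ey'\le\mathcal P(\mu)+o(1)$. Hence $\hat Ex'\ge\mathcal D(\mu)-o(1)$, which proves the lower bound.

For any $\mu'>\mu$, the policy in (a) with parameter $\mu'$ eventually meets the constraint. Letting $\mu'\downarrow\mu$ proves the upper bound. ∎

**Corollary 8.** *Put $s=\mathcal P(0)-\mathcal P(\mu)$. As $\mu\to0$,*
$$s\sim\frac\pi4\mu^2\cot\vartheta,\qquad \mathcal D(\mu)\sim\pi^{\alpha-\frac12}\cos\vartheta\,\frac{\Gamma(\frac12+\alpha)}{\Gamma(2+\alpha)}\,(s\tan\vartheta)^{1+\alpha}.$$
*As $\mu\to\infty$,*
$$\mathcal D(\mu)=\frac{\ln(1/\mathcal P(\mu))}{\pi/2-\vartheta}+O(1).$$

*Proof:* See Appendix F. ∎

*Remark:* In Theorem 7, the extra delay is of order $B$, which is small compared with $D_0$. The two are comparable when $\varepsilon B$ is of order one. The drift then survives the scaling, and the derivation of (11) no longer applies. We show next that the exponent $1+\alpha$ persists.

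## V. The Arctangent Law

We return to the general assumption $\delta\le K$. The first lemma measures the value of one wait, and the second measures how often waits can occur.

**Lemma 9.** *For all $j\ge1$, we have $\chi(j)\le C(j/B)^{1-2\alpha}$. There is a constant $j_0$ such that $\chi(j)\ge c(j/B)^{1-2\alpha}$ for $j_0\le j\le B/3$.*

*Proof:* See Appendices G and H. ∎

**Lemma 10.** *Every steady-state slot satisfies*
$$\hat E\big[(q'/B)^{-1-2\alpha};\ q'\ge1\big]\le C.\tag{12}$$
*There are constants $m_0,c_0>0$ such that, under the threshold-$m$ policy with $m_0\le m\le c_0B$,*
$$\Pr\{q'\ge m/2\mid I=1\}\ge c\,(m/B)^{1+2\alpha}.\tag{13}$$

*Proof:* See Appendices G and I. ∎

**Theorem 11.** *Fix $k_1,k_2\ge2$ and $K>0$. There are positive constants $B_0,s_0,m_0,c_0$ such that, whenever $B\ge B_0$ and $\delta\le K$,*
$$D^*(\tilde p_0-\varepsilon s)-D_0\ \asymp\ B\,s\,(s+B^{-2})^{\alpha}\qquad(0\le s\le s_0).\tag{14}$$
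*Moreover, for $m_0\le m\le c_0B$,*
$$\tilde p_0-\tilde p_m\asymp\varepsilon\,(m/B)^2,\qquad D_m-D_0\asymp B\,(m/B)^{2+2\alpha}.\tag{15}$$
*All constants depend only on $k_1,k_2,K$.*

*Proof:* Consider a policy with finite delay and $\bar P\le\tilde p_0-\varepsilon s$, and put $v=q'/B$. By (3), Lemma 9 and Hölder's inequality,
$$s\le C\hat Ev^{1-2\alpha}\le C\big(\hat Ev\big)^{\frac1{1+\alpha}}\Big(\hat E[v^{-1-2\alpha};\,v>0]\Big)^{\frac\alpha{1+\alpha}}.$$
Thus (12) gives $\hat Ev\ge cs^{1+\alpha}$. A nonzero $v$ is at least $1/B$, so $v^{1-2\alpha}\le B^{2\alpha}v$, and also $\hat Ev\ge csB^{-2\alpha}$. Together with (1) and (2), these bounds prove the lower bound in (14).

Under the threshold-$m$ policy, idle slots have $v\le m/B$. Hence (12) gives
$$\hat Ev^{1-2\alpha}\le C(m/B)^2,\qquad\hat Ev\le C(m/B)^{2+2\alpha}.$$
These yield both upper bounds in (15). We may assume $m_0\ge2j_0$ and $c_0\le1/3$. Then Lemma 9 and (13) give $\hat E\chi(q')\ge c(m/B)^2$ and $\hat Ev\ge c(m/B)^{2+2\alpha}$, which yield both lower bounds.

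For $B^{-2}\le s\le s_0$, take $m=\lceil C_1B\sqrt s\rceil$. Choose $C_1$ large and then $s_0$ small. By (15), this threshold saves at least $\varepsilon s$ and adds delay at most $CBs^{1+\alpha}$.

For $s<B^{-2}$, randomize once at time zero. Use the policy for the value $B^{-2}$ with probability $sB^2$, and threshold $0$ otherwise. This completes the upper bound in (14). ∎

*Remark:* Suppose also that $\varepsilon B\ge1/K$. Then $D_0\asymp B$, and $\tilde p_0\asymp\varepsilon$ by (6) and (14). Saving a small fraction $s\ge B^{-2}$ of the RES power therefore raises the optimal delay by a fraction of order $s^{1+\alpha}$. For $(k_1,k_2)=(2,4)$, $(2,2)$ and $(4,2)$, the exponents are $7/6$, $5/4$ and $4/3$, respectively.

## VI. Conclusions

We studied the link of [1] with bursty data, bursty energy and a large battery. When both arrival rates are within $O(1/B)$ of the link capacity, the delay cost of a small RES saving obeys a power law whose exponent is set by the ratio of the arrival variances. When they are within $o(1/B)$, the rescaled optimal curve converges to (11), and threshold policies attain it asymptotically. A formula for the whole curve when the scaled drifts do not vanish remains open.

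## Appendix

Write $S_i[t]=\sum_{t'\le t}(a_i[t']-1)$. We use the following consequence of Donsker's theorem.

**Tube estimate.** Fix $\kappa>0$ and a continuous path $(s_1,s_2)$ on $[0,t_0]$ starting at the origin. There are $c,n_0>0$ such that, for $n_0\le n\le B$, with probability at least $c$,
$$|S_i[t]-n\,s_i(t/n^2)|\le\kappa n\qquad(i=1,2;\ t\le t_0n^2).$$

Indeed, the scaled drifts are bounded by $K$. Any sequence of systems with $n\to\infty$ therefore has a subsequence along which the scaled walk converges to a nondegenerate Brownian motion with drift. That limit gives positive probability to every such tube.

### A. Proof of Lemma 1

The new policy simulates the old one. It transmits on harvested energy whenever possible, and it purchases only if its number of transmissions would otherwise fall behind. When it is about to fall behind, the two queues are equal, so a packet is available. Its queue is therefore never longer.

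Let $\mathsf H_t,\mathsf C_t,\mathsf U_t,\mathsf L_t$ denote cumulative harvest, harvested energy used, purchases and overflow, with stars for the new policy. Then
$$\mathsf L_t=\max_{t'\le t}(\mathsf H_{t'}-\mathsf C_{t'}-B)^+.$$
Suppose that $\mathsf U^*\le\mathsf U$ up to time $t-1$. Then $\mathsf C^*\ge\mathsf C$ up to that time, so $\mathsf L^*_{t-1}\le\mathsf L_{t-1}$. If the new policy purchases in slot $t$, it has no harvested energy, and
$$\mathsf C^*_t=\mathsf H_t-\mathsf L^*_{t-1}\ge\mathsf H_t-\mathsf L_{t-1}\ge\mathsf C_t.$$
The two transmission counts are then equal, so $\mathsf U^*_t\le\mathsf U_t$. If it does not purchase, this inequality is immediate. Induction completes the proof.

### B. Proof of Lemma 2

From $q+a_1=q'+1-I$ we obtain, for $0<\zeta<1$,
$$E\zeta^{q}\,E\zeta^{a_1}=\zeta E\zeta^q+(1-\zeta)\varepsilon\hat E\zeta^{q'}.$$
Hence
$$E\zeta^q=\frac{\varepsilon}{1-\eta_1(1+\zeta+\dots+\zeta^{k_1-1})}\ \hat E\zeta^{q'}.$$
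The first factor is a probability generating function with mean $\lambda(k_1-1)/(2\varepsilon)$. For threshold $0$, the second factor is one. This gives $D_0$ and the first part of (2).

The coefficients $u_j$ of the first factor satisfy $u_0=\varepsilon/(1-\eta_1)\le2\varepsilon$ and
$$(1-\eta_1)u_j=\eta_1(u_{j-1}+\dots+u_{j-k_1+1})\qquad(j\ge1),$$
where terms with negative index vanish. Since $(k_1-1)\eta_1<1-\eta_1$, every $u_j$ is at most $2\varepsilon$. Convolution with a probability law preserves this bound.

### C. Proof of Lemma 3

*1) The first identity.* The battery of a link that always transmits is a finite Markov chain, and it can reach $0$ from every state. Let $V$ solve its Poisson equation for the purchase cost. Extend $V$ by $V(-1)=V(0)+1$ and by $V(j)=V(B)$ for $j>B$. The equation then reads
$$EV(j+a_2-1)=V(j)+p_\infty\qquad(0\le j\le B).$$
The function $1+V(j)-V(j-1)$ is thus harmonic for the walk on $1\le j\le B$. It vanishes at $0$ and equals one above $B$, so it is $\psi$. For each possible action,
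$$U+V(b')=V(b+a_2-1)+I\big(\psi(b+a_2)-1\big).$$
Taking expectations proves the first identity.

*2) The second identity.* Couple two threshold-$0$ links through their arrivals.

From states $(q,b)$ and $(q,b+1)$, they keep this relation until the first link purchases or has a full battery. They then merge, with one extra purchase for the first link in the former case and none in the latter.

From states $(q,b)$ and $(q-1,b)$, they act alike until the slot in which the first queue becomes empty. In that slot the second link idles. If the first link purchases in that slot, or ends it with a full battery, they merge. Otherwise they enter the previous configuration.

In both configurations, the difference between the purchase counts is nondecreasing in time and lies in $\{0,1\}$. Let $n_T(q,b)$ be the mean number of purchases in $T$ slots. It follows that
$$V_0(q,b)=\lim_{T\to\infty}\big[n_T(q,b)-n_T(0,B)\big]$$
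exists, that $0\le V_0\le q+B$, and that $V_0(j,0)-V_0(j-1,0)=1-\chi(j)$.

Passing to the limit in the one-step recursion for $n_T$ shows that, under threshold $0$,
$$E[U+V_0(q',b')\mid q,b]=V_0(q,b)+\tilde p_0.$$
Replacing a purchase by a wait that ends at $(q',0)$ lowers $U+V_0$ by exactly $\chi(q')$. Taking expectations in a steady-state slot proves the second identity.

*3) Estimates for $\psi$.* By the tube estimate, the walk leaves $\{1,\dots,B\}$ within $B^2$ steps with probability at least $c$, from any starting point. Its mean exit time is therefore $O(B^2)$. Wald's identity gives $\psi(j)(B+O(1))=j+O(\delta B)$, which proves the approximation.

For a sufficiently large constant $\Lambda$, we have $Ee^{\Lambda(a_2-1)/B}\ge1$. Optional stopping then gives
$$\psi(j)\ge\frac{e^{\Lambda j/B}-1}{e^{2\Lambda}-1}\ge\frac{cj}{B}.$$

### D. Proof of Lemma 4

The first bound in (6) follows by summing (2).

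For the second, take $f=e^{-x}y(1-y)$. Its $y$-derivative is $e^{-x}$ on the bottom and $-e^{-x}$ on the top. Since $Ef(z')=Ef(z)$, equations (4) and (5) give
$$\frac{1-C/B}{B}\,E[(U+L)e^{-x'}]\le\frac{C}{B^2}Ee^{-x}+\frac{C\varepsilon}B\le\frac{C\varepsilon}B.$$
The same argument with $f=y(1-y)$ proves the third bound.

For (7), put $z_0=1+i/2$ and $G_\varrho(z)=G(z_0+\varrho(z-z_0))$, where $1/2<\varrho<1$. This function is analytic in a neighborhood of $\mathcal S$ of fixed width. By Cauchy's estimates, it and its first two derivatives are $O_\varrho(e^{-x})$ in a smaller such neighborhood.

Let $f$ be the real part of a primitive of $G_\varrho$. Then $f$ is bounded and harmonic, with
$$\partial_df=\operatorname{Re}(d\,G_\varrho),\qquad \partial_yf=-\operatorname{Im}G_\varrho.$$
By (4)–(6), the left side of (7) for $G_\varrho$ is $O_\varrho(\varepsilon(\delta+1/B))$.

By (6), replacing $G_\varrho$ with $G$ changes that expression by at most $C\varepsilon\sup_{\mathcal S}e^x|G_\varrho-G|$. The supremum tends to zero as $\varrho\uparrow1$, by the continuity and decay of $G$. This proves (7).

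### E. Proof of Lemma 5

Euler's beta integral gives $\int\sigma(dt)/(w-t)=\Phi(w)$. Put $\bar\ell=\int\ell\,d\sigma$. Following the standard construction for mixed boundary problems [13], define
$$H(w)=\frac1{\Phi(w)}\int\frac{\bar\ell-\ell(t)}{w-t}\,\sigma(dt).$$
This function is analytic in the upper half-plane and real on $\mathbb R\setminus[-1,M]$. It is $O(1/|w|)$ at infinity, because $\bar\ell-\ell$ has mean zero.

We next check continuity up to the real axis. Let $w^*$ be the point of $[-1,M]$ nearest to $w$. Then
$$H(w)=\bar\ell-\ell(w^*)+\frac1{\Phi(w)}\int\frac{\ell(w^*)-\ell(t)}{w-t}\,\sigma(dt).$$
On $[-1,M]$, the function $\ell$ is Hölder continuous of order $1/2$, and $|w^*-t|\le|w-t|$. The integrand is therefore at most $C|w-t|^{-1/2}$ in modulus. By uniform integrability, the integral is continuous away from $-1$ and $M$. In particular, $N_\ell$ is continuous on $(-1,M)$.

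Near an endpoint $u_0\in\{-1,M\}$, we have $|\Phi(w)|\asymp|w-u_0|^{-n}$ with $n=\frac12\pm\alpha$. The integral is $O(1+|w-u_0|^{1/2-n})$, which is $o(|\Phi(w)|)$. Thus $H$ is continuous there too, and $H(u_0)=\bar\ell-\ell(u_0)$.

For real $u>-1$ with $u\ne M$, we have
$$H(u)=\bar\ell-\ell(u)+N_\ell(u)/\Phi(u).$$
Continuity at $M$ shows that $W_\ell(u)\to0$ as $u\to M$.

Now $G(z)=\tan\vartheta\,H(\cosh\pi z)$ satisfies the hypotheses of Lemma 4. By (10), at a boundary point with $u=\cosh\pi z$,
$$\operatorname{Re}(d\,G)=\bar\ell-\ell(u)+W_\ell(u)1_{\{u>M\}}\qquad(u\ge-1),$$
$$\operatorname{Im}G=\sin\vartheta\,W_\ell(u)1_{\{-1<u<M\}}\qquad(u\in\mathbb R).$$
Overflows have $u\le-1$, so the term containing $L$ in (7) vanishes. Substitution in (7) gives (9).

### F. Proof of Corollary 8

Put $\zeta=\cosh(\pi\mu/2)$. From (11),
$$-\frac{d\mathcal P}{d\zeta}=\frac{2\cos\vartheta}{\pi^2}\int_0^{\zeta^{-2}}\xi^{-\alpha}(1-\xi)^{\alpha-\frac12}(1-\zeta^2\xi)^{-\frac12}\,d\xi.$$
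Substitute $\xi=u/\zeta^2$. By dominated convergence, as $\zeta\downarrow1$ the integral tends to
$$\int_0^1u^{-\alpha}(1-u)^{\alpha-1}du=\frac{\pi}{\sin\vartheta}.$$
Since $\zeta-1\sim\pi^2\mu^2/8$, the formula for $s$ follows.

Substituting $t=\cosh\pi x$ in $\int X\,d\sigma$ gives, as $\mu\to0$,
$$\mathcal D(\mu)\sim\frac{2\cos\vartheta}{\pi}\Big(\frac\pi2\Big)^{1+2\alpha}\int_0^\mu x^2(\mu^2-x^2)^{\alpha-\frac12}dx.$$
The integral equals $\mu^{2+2\alpha}\,\Gamma(\frac32)\Gamma(\frac12+\alpha)/(2\Gamma(2+\alpha))$. Eliminating $\mu$ gives the second formula.

For large $\mu$, use $\operatorname{Re}\operatorname{arccosh}u=\ln^+u+O(1)$ and $E|\ln\Xi|<\infty$ to get $\mathcal D(\mu)=\mu+O(1)$. Also,
$$\tfrac23\Pr\{\Xi<(2\zeta)^{-2}\}\le\mathcal P(\mu)\le\Pr\{\Xi<\zeta^{-2}\}.$$
Hence $\mathcal P(\mu)\asymp e^{-(\pi/2-\vartheta)\mu}$, which proves the last formula.

### G. Barrier Functions near the Empty State

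Write $z=re^{i\phi}$ and $\beta=1-2\alpha\in(0,1)$. Fix $0<\gamma<\min\{\beta,1-\beta\}$, and put $\omega=r^\gamma+(Br)^{-\gamma}$. For a small constant $\tau>0$, define
$$h_1=\operatorname{Im}z^\beta,\qquad g_1=\operatorname{Im}\big(z^{\beta+\gamma}-B^{-\gamma}z^{\beta-\gamma}\big)+\tau r^\beta\omega\,(\phi^2+\phi-1),$$
$$h_2=\operatorname{Re}z^{\beta-1},\qquad g_2=\operatorname{Re}\big(B^{-\gamma}z^{\beta-1-\gamma}-z^{\beta-1+\gamma}\big)+\tau r^{\beta-1}\omega\,(\phi^2+\phi-1).$$
The functions $h_j$ are harmonic. The corrections $g_j$ will absorb the drift and the discretization errors.

Put $n_1=\beta$ and $n_2=\beta-1$. Derivatives of order $l\le3$ are $O(r^{n_j-l})$ for $h_j$ and $O(r^{n_j-l}\omega)$ for $g_j$. For $|n|<1$ and $0\le\phi\le\pi/2$,
$$\nabla^2\big[r^n(\phi^2+\phi-1)\big]\ge r^{n-2},\qquad\partial_dz^n=\frac{n\,r^{n-1}}{\sin\vartheta}\,e^{i(\vartheta+(n-1)\phi)}.$$
At $\phi=\pi/2$, the last phase equals $\frac\pi2(n-\beta)$. For sufficiently small $\tau$, these formulas give the following in the closed quadrant, away from the origin.

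- Everywhere, $\nabla^2g_j\ge\tau r^{n_j-2}\omega$ and $\partial_dh_2\le-c(\frac\pi2-\phi)r^{\beta-2}$.
- On $\phi=\pi/2$, we have $\partial_dh_j=0$ and $\partial_dg_j\ge cr^{n_j-1}\omega$.
- On $\phi=0$, we have $h_1=0$, $g_1=-\tau r^\beta\omega$, $\partial_yh_2=0$ and $\partial_yg_2=\tau r^{\beta-2}\omega$.

Combining the boundary values with the derivative bounds gives
$$g_1\le r^\beta\omega\,(C\phi-\tau),\qquad\partial_dg_2\ge r^{\beta-2}\omega\,\big(c-C(\tfrac\pi2-\phi)\big).$$

Now restrict to $R/(2B)\le r\le2\rho$, where $\rho<1/4$ is a small constant and $R$ is a large one. Both $\omega$ and $(r+(Br)^{-1})/\omega$ can be made as small as we wish on this region. For $f=h_j\pm g_j$, the errors in (4) and (5) are $O(r+(Br)^{-1})$ times $B^{-2}r^{n_j-2}$ and $B^{-1}r^{n_j-1}$, respectively. They are therefore dominated by the terms containing $\omega$. We can thus fix $\rho$ and $R$ so that the following hold on this part of the quadrant.

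**(G1)** The function $h_j+g_j$ increases, and $h_j-g_j$ decreases, in mean under a free step and surely under an idle push ending on $\phi=\pi/2$. For $j=2$, the same holds for a purchase push ending on $\phi=0$.

**(G2)** The mean increase of $h_2+g_2$ under a free step is at least $2B^{-2}(h_2+g_2)$.

**(G3)** Every idle push decreases $h_2-g_2$. The decrease is at least $cB^{-1}r^{\beta-2}$ if the push ends on $\phi=0$.

**(G4)** We have $h_2\pm g_2\asymp r^{\beta-1}$, $\ h_1-g_1\ge cr^\beta\omega$, and $h_1+g_1\le Cr^\beta\phi$. On $\phi=\pi/2$, we have $h_1\pm g_1\asymp r^\beta$.

From here on, constants may depend on $\rho$ and $R$. All exit times below are finite almost surely, since a long run of data arrivals takes the state out of any bounded set.

### H. Proof of Lemma 9

Let $\Pi(q,b)$ be the probability that a threshold-$0$ link started at $(q,b)$ has a full battery before it purchases. Idle pushes only raise the battery, so $\Pi(q,b)\ge\psi(b)\ge cb/B$.

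*1) Bounds on $\Pi$.* We claim that, for some constant $n_0$,
$$\Pi(0,n)\le C\Big(\frac{n+1}B\Big)^\beta\quad(0\le n\le B),\qquad\Pi(0,n)\ge c\Big(\frac nB\Big)^\beta\quad(n_0\le n\le B).\tag{16}$$
Both bounds are immediate for $n\ge\rho B/2$, so assume $n<\rho B/2$.

For the upper bound, follow $\tilde z=z+iR/B$ until the first purchase or until $|\tilde z|>\rho$. In the slot of the purchase, omit the push. By (G1) and (G4), $(h_1-g_1)(\tilde z)$ is a nonnegative supermartingale. It starts below $C((n+R)/B)^\beta$, and it is at least $c$ upon exit through $|\tilde z|>\rho$. Filling the battery before a purchase requires such an exit, so the bound follows.

For the lower bound, stop at the first time $T_1$ at which $b=0$, $|z|<R/B$ or $|z|>\rho$. No purchase occurs up to $T_1$, and $h_1+g_1$ is a bounded submartingale. By (G4),
$$c(n/B)^\beta\le C(R/B)^\beta+C\,Ey[T_1].$$
For large $n_0$, this gives $Ey[T_1]\ge c(n/B)^\beta$. The strong Markov property and $\Pi(q,b)\ge cb/B$ finish the proof of (16).

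*2) Upper bound on $\chi$.* Start a threshold-$0$ link at $(j,0)$, and let $T$ be the first time its queue is empty. The coupling in Appendix C gives
$$\chi(j)=E\big[(1-U[T])\,\Pi(0,b[T])\big].\tag{17}$$
The link transmits in every slot through $T$. Thus $b[T]=b^\infty[T]$, where $b^\infty$ is the battery of an always-transmitting link started empty. The process $b^\infty$ is independent of $T$.

We have $Eb^\infty[t]\le C\sqrt t$. For $t\le B^2$, this follows from Doob's inequality and $b^\infty[t]\le2\max_{t'\le t}|S_2[t']|$. For larger $t$, it follows from $b^\infty\le B$. Hence (16) and Jensen's inequality give
$$\chi(j)\le CB^{-\beta}ET^{\beta/2}.$$

For $0\le u\le1$, we have $Ee^{-u(a_1-1)}\ge e^{cu^2}$. Therefore $\exp(-uq[t]-cu^2t)$ is a bounded submartingale up to $T$, and $Ee^{-cu^2T}\ge e^{-uj}$. Taking $u=t^{-1/2}$ yields $\Pr\{T>t\}\le Cj/\sqrt t$. Since $\beta<1$, it follows that $ET^{\beta/2}\le Cj^\beta$.

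*3) Lower bound on $\chi$.* Apply the tube estimate with $n=j$ and $\kappa=1/4$. First let $s_2$ rise linearly to $2$ with $s_1=0$. Then let $s_1$ fall linearly to $-2$ with $s_2=2$.

On this event, $T$ lies in the second phase. No overflow occurs by time $T$, because $b\le5j/2<B$. Hence $b[T]\ge S_2[T]\ge j$ and $U[T]=0$. Now (16) and (17) give $\chi(j)\ge c(j/B)^\beta$.

### I. Proof of Lemma 10

*1) Proof of (12).* Put $\tilde z=z+R/B$. Let $f$ be $(h_2-g_2)(\tilde z)$ times a fixed smooth cutoff that equals one for $|\tilde z|\le\rho/2$ and zero for $|\tilde z|\ge\rho$. We split the identity $E[f(z')-f(z)]=0$ according to the initial state.

When $|\tilde z|\le\rho/4$, there is no overflow. By (G1) and (G3), the mean free step and every push contribute nonpositively. Each wait contributes at most $-cB^{-1}(x'+R/B)^{\beta-2}$.

When $|\tilde z|>\rho/4$, the derivatives of $f$ are $O(e^{-x})$, uniformly in $B$. By (4)–(6), these states contribute $O(\varepsilon/B)$ in total. A wait from such a state has $x'+R/B\ge\rho/4$.

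Combining the two cases gives
$$E\big[I\,(x'+R/B)^{\beta-2};\ q'\ge1\big]\le C\varepsilon.$$
For $q'\ge1$, we have $x'+R/B\le Cq'/B$. Since $\beta-2=-1-2\alpha$, this proves (12).

The remaining steps concern the threshold-$m$ policy. Every idle slot ends with $q\le m$, so
$$q[t]\le\max\Big\{q[0]+S_1[t],\ m+\max_{t'\le t}\big(S_1[t]-S_1[t']\big)\Big\}.\tag{18}$$

*2) Time spent near the origin.* We show that, for any fixed $\rho'>0$ and sufficiently small $c_0$, the stationary law satisfies
$$\Pr\{|z|\le\rho'\}\ge c\,\varepsilon B.\tag{19}$$

A free step raises $((B-q)^+)^2$ by at most $C1_{\{q\le B\}}$ in mean. An idle push lowers it by at least $B$, since $m\le B/2$. Stationarity gives $\Pr\{q\le B\}\ge c\varepsilon B$.

From a state with $q\le B$, use the tube estimate with $n=B$ and small $\kappa$. First let $s_1$ fall linearly to $-2$ with $s_2$ fixed. Then let $s_2$ fall linearly to $-2$ with $s_1$ fixed.

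By (18), $q\le m+2\kappa B$ throughout the second phase. That phase therefore contains at most $m+4\kappa B$ idle slots. It must contain a purchase, since otherwise the final battery level would be at most $-B+m+6\kappa B<0$. The last purchase leaves the battery empty, so the final level is at most $m+6\kappa B$. For small $\kappa$ and $c_0$, the final state has $|z|\le\rho'$. Stationarity now gives (19).

*3) Reaching the scale of the threshold.* Put $r_m=m\cot\vartheta/B$, which exceeds $R/B$ when $m_0$ is large. No wait starts from a state with $|z|>r_m$. Let $T$ be the exit time from $r_m<|z|\le\rho$. By (G1) and (G2),
$$e^{-t/B^2}(h_2+g_2)(z[t])$$
is a bounded submartingale up to $T$. If $r_m<|z[0]|\le\rho'$, then (G4) gives
$$c\,\rho'^{-2\alpha}\le C\rho^{-2\alpha}+Cr_m^{-2\alpha}E\big[e^{-T/B^2};\ |z[T]|\le r_m\big].$$
Fix $\rho'$ small enough that the left side is at least twice the first term on the right. Then
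$$E\big[e^{-T/B^2};\ |z[T]|\le r_m\big]\ge c\,(m/B)^{2\alpha}.\tag{20}$$
This also holds when $|z[0]|\le r_m$, because then $T=0$.

*4) Waits at that scale.* Suppose that $|z[0]|\le r_m$, so that $q[0]\le m$ and $b[0]\le m\cot\vartheta$. Fix an integer $t_1\ge1+\cot\vartheta$. Use the tube estimate with $n=m$, $\kappa=1/8$ and the path $u\mapsto(-u,-2u)$ on $[0,t_1+2]$.

Every purchase leaves $q-b\ge m$. In all other slots, $q-b$ increases by at least $a_1-a_2$. Considering the last purchase, or time zero if there is none, shows that on the tube event
$$q[t]\ge q[t]-b[t]\ge m/2\qquad\big(t_1m^2\le t\le(t_1+2)m^2\big).$$
By (18), also $q[t]\le5m/4$. Over this interval, $S_1$ falls by at least $7m/4$, while $q$ falls by at most $3m/4$. The interval therefore contains at least $m$ idle slots, each ending with $q\ge m/2$.

*5) Proof of (13).* Let $J[t]$ indicate an idle slot ending with $q\ge m/2$. Start the chain in its stationary law. By (19), (20), step 4 and the strong Markov property,
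$$B^2\,EJ[1]\ \ge\ E\sum_{t\ge1}e^{-t/B^2}J[t]\ \ge\ c\,\varepsilon B\,(m/B)^{2\alpha}\,m.$$
Dividing by $\varepsilon B^2$ gives (13).

## References

[1] J. Liu, H. Dai, and W. Chen, "Delay optimal scheduling for energy harvesting based communications," arXiv:1308.5053, 2013.

[2] T. Zhang, W. Chen, Z. Han, and Z. Cao, "A cross-layer perspective on energy harvesting aided green communications over fading channels," arXiv:1211.5425, 2012.

[3] Y. Cui, V. K. N. Lau, and F. Zhang, "Grid power-delay tradeoff for energy harvesting wireless communication systems with finite renewable energy storage," *IEEE J. Sel. Areas Commun.*, vol. 33, 2015.

[4] R. Srivastava and C. E. Koksal, "Basic performance limits and tradeoffs in energy harvesting sensor nodes with finite data and energy storage," arXiv:1009.0569, 2010.

[5] R. A. Berry and R. G. Gallager, "Communication over fading channels with delay constraints," *IEEE Trans. Inf. Theory*, vol. 48, 2002.

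[6] R. A. Berry, "Optimal power-delay tradeoffs in fading channels: Small-delay asymptotics," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[7] S. W. Fuhrmann and R. B. Cooper, "Stochastic decompositions in the M/G/1 queue with generalized vacations," *Oper. Res.*, vol. 33, 1985.

[8] J. M. Harrison, H. J. Landau, and L. A. Shepp, "The stationary distribution of reflected Brownian motion in a planar region," *Ann. Probab.*, vol. 13, pp. 744–757, 1985.

[9] L. N. Trefethen and R. J. Williams, "Conformal mapping solution of Laplace's equation on a polygon with oblique derivative boundary conditions," *J. Comput. Appl. Math.*, vol. 14, 1986.

[10] K. Burdzy, Z.-Q. Chen, D. Marshall, and K. Ramanan, "Obliquely reflected Brownian motion in non-smooth planar domains," arXiv:1512.02323, 2015.

[11] S. R. S. Varadhan and R. J. Williams, "Brownian motion in a wedge with oblique reflection," *Comm. Pure Appl. Math.*, vol. 38, 1985.

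[12] S. Aspandiiarov, R. Iasnogorodski, and M. Menshikov, "Passage-time moments for nonnegative stochastic processes and an application to reflected random walks in a quadrant," *Ann. Probab.*, vol. 24, 1996.

[13] N. I. Muskhelishvili, *Singular Integral Equations*. Groningen: Noordhoff, 1953.
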